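\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{fulltheorem}{Theorem 1.1a}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fc}{\mathscr{F}}
\newcommand{\Hc}{\mathscr{H}}
\newcommand{\Cost}{\mathbf{C}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Os}{\mathcal{O}_\star}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\hhat}{\hat{h}}
\newcommand{\richlqr}{\textsf{RichLQR}}
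\newcommand{\richid}{\textsf{RichID-CE}}
\newcommand{\alg}{\textsf{RichNewton}}

\title{A Short Proof that the Linear Quadratic Regulator\\ Can Be Learned from Nonlinear Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity guarantee of Mhammedi et al.\ (2020) for the LQR with rich observations, in which a linear system must be controlled through an unknown nonlinear observation process. The proof uses a simpler learner, which estimates neither the latent state nor the dynamics. It rests on one identity: the cost of a Gaussian roll-out, multiplied by a fixed linear function of the roll-out's inputs, is an unbiased label for the optimal action, whatever policy was used to roll in. Learning then consists of one empirical average and one least-squares fit per time step. In the same model and with the same oracle, we lower the sample complexity from $d^{16}T^4\ln|\Fc|/\varepsilon^6$ to $d^5T^3\ln|\Fc|/\varepsilon$, up to problem-dependent constants and logarithms. Controllability is not needed, and the noise need only be sub-Gaussian.
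\end{abstract}

\section{Introduction}

Many control systems have simple dynamics in the right coordinates, while their sensors report something far more complicated, such as an image. \citet{mhammedi} formalized this situation as the \emph{LQR with rich observations} (\richlqr). They proved that a near-optimal controller can be learned from a number of trajectories that is polynomial in the latent dimension and does not depend on the observation space.

Their argument is long because it reconstructs the whole latent system. It learns a decoder, reduces its dimension, identifies four system matrices from inexact states, and perturbs the Riccati equation. It then builds on-policy decoders from nested, misspecified regressions, with a separate routine for the initial state. In this paper we show that none of these steps is needed.

\subsection{LQR with Rich Observations}

The latent state $x_t\in\R^{d_x}$, input $u_t\in\R^{d_u}$ and observation $y_t$ obey
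\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t\sim q(\cdot\mid x_t),\qquad t=0,1,\dots
\]
We write $d=d_x+d_u$. A policy $\pi$ chooses $u_t$ from $y_0,\dots,y_t$, and its cost is
\[
J_T(\pi)=\E_\pi\Big[\frac1T\sum_{t=1}^Tc_t\Big],\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t.
\]
The learner knows $R$, but not $A$, $B$, $Q$ or $q$. On each training trajectory it sees the observations and the costs $c_t$. A policy $\pi$ is \emph{$\varepsilon$-optimal} if $J_T(\pi)\le J_T(\pi_\infty)+\varepsilon$, where $\pi_\infty$ is the optimal infinite-horizon state feedback $u_t=K_\infty x_t$. The learner is given a finite class $\Fc$ of maps from observations to $\R^{d_x}$, with $|\Fc|\ge2$.

\begin{assumption}[Decodability and realizability]\label{a:dec}
Some $f_\star\in\Fc$ satisfies $f_\star(y)=x$ whenever $y\in\operatorname{supp}q(\cdot\mid x)$.
\end{assumption}

The class is accessed through a \emph{regression oracle}, which solves least-squares problems over sets of the form $\{Mf: f\in\Fc,\ \|M\|\le a\}$, where $M$ ranges over matrices of a given shape. The main theorem of \citet[Theorems 1.1 and 1.1a]{mhammedi} states that their algorithm \richid{} finds an $\varepsilon$-optimal policy, with probability $1-O(\kappa T\delta)$, from
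\begin{equation}\label{eq:old}
\Os\Big(\lambda_{\mathcal M}^{-2}\kappa^5\cdot\frac{d^{16}\,T^4\ln^{15}(1/\delta)\ln|\Fc|}{\varepsilon^6}\Big)
\end{equation}
trajectories of length $\Os(T)$. Here $\kappa\ge1$ bounds the controllability index, $\lambda_{\mathcal M}$ is a conditioning parameter assumed to be positive, and $\Os$ hides problem-dependent constants and logarithms.

\paragraph{Our algorithm: \alg.} We obtain the following stronger guarantee.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/e]$. Under Assumptions \ref{a:dec}--\ref{a:bounds}, \alg{} finds an $\varepsilon$-optimal policy, with probability at least $1-4\delta$, from
\[
\Os\Big(\frac{d^5\,T^3\ln^4(1/\delta)\ln|\Fc|}{\varepsilon}\Big)
\]
trajectories of length $T$ and $T$ calls to the regression oracle.\footnote{Theorem 1.1a in Appendix \ref{app:main} is the full statement.}
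\end{theorem}

The model, the feedback and the oracle are those of \citet{mhammedi}. Our assumptions are implied by theirs, and our bound implies \eqref{eq:old}. The algorithm is different, and replacing it is what shortens the proof. We thus prove their guarantee by exhibiting another learner; we do not reanalyze \richid{} itself.

\subsection{Our Approach}

Without noise, the cost from state $x$ at time $t$ is a quadratic function $U^\top H_tU+2U^\top G_tx+\text{const}$ of the remaining inputs $U$. One Newton step from $U=0$ reaches its minimizer $-H_t^{-1}G_tx$. The first block of this minimizer is the optimal action, with or without noise. Both parts of the Newton step can be read off from the cost of a roll-out with Gaussian inputs. The matrix $H_t$ does not depend on the state, so we estimate it once by averaging. The vector $G_tx$ does depend on the state, but a single roll-out estimates it without bias. Every trajectory therefore labels $y_t$ with a noisy copy of the optimal action.

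\paragraph{Trajectory mismatch.} The main obstacle identified by \citet{mhammedi} is that a predictor must be accurate on the trajectories it generates itself. Like them, we train the predictor for time $t$ after rolling in with the earlier ones. Our labels are computed without any learned predictor, so each regression is exactly well specified and inherits no error from the previous ones.

\subsection{Technical Preliminaries}

The remaining assumptions are the following.

\begin{assumption}[Noise]\label{a:noise}
The vectors $x_0\sim\cN(0,\Sigma_0)$ and $w_t\sim\cN(0,\Sigma_w)$, $t\ge0$, are independent.
\end{assumption}
\begin{assumption}[Growth]\label{a:growth}
For some $L\ge1$, every $f\in\Fc$ and $y$ satisfy $\|f(y)\|\le L\max\{1,\|f_\star(y)\|\}$.
\end{assumption}
\begin{assumption}[Stability and parameter bounds]\label{a:bounds}
We have $Q,R\succeq I$. The learner knows $\Psi,\alpha\ge1$ and $\gamma\in(0,1)$ such that $\|A^k\|\le\alpha\gamma^k$ for all $k\ge0$, and $B,Q,R,\Sigma_0,\Sigma_w,\Sigma_w^{-1}$ have norm at most $\Psi$.
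\end{assumption}

We do not use controllability or the condition $\lambda_{\mathcal M}>0$. The system parameters enter only through
\[
\beta:=3\Psi^3\alpha^2(1-\gamma)^{-2}.
\]

\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|x\|_P^2=x^\top Px$. We write $u_{s:t}$ for the stacked vector $(u_s,\dots,u_t)$, and $[\,\cdot\,]_1$ for the first $d_u$ rows of a vector or matrix. For a real random variable, $|X|_k=(\E|X|^k)^{1/k}$. The relation $a\lesssim b$ means $a\le c(\beta L)^c\,b$ for an absolute constant $c$. Following \citet{mhammedi}, $\Os$ hides such factors and all logarithms other than $\ln|\Fc|$ and $\ln(1/\delta)$. (In \eqref{eq:old} it also hides further system parameters.)

\paragraph{The episode cost.} The objective $J_T$ does not charge for $u_0$, and it charges for $u_T$, which affects no counted state. Our policies play $u_T=0$, and we work with the observable quantity
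\begin{equation}\label{eq:cost}
\Cost:=\sum_{t=0}^{T-1}\big(\|u_t\|_{R_t}^2+\|x_{t+1}\|_Q^2\big)=\sum_{t=1}^Tc_t+\beta^{-1}\|u_0\|^2-\|u_T\|_R^2,
\end{equation}
where $R_0:=\beta^{-1}I$ and $R_t:=R$ for $t\ge1$. The benchmark $\pi_\infty$ can be read as starting with $u_0=K_\infty x_0$, with $u_0=0$, or with independent centered noise (the first input of \richid). Our result holds under all three readings.

\subsection{Related Work}

The closest work is that of \citet{mhammedi}, and we know of no other proof of their guarantee. From them we take the scheme of rolling in with the learned policy and rolling out with Gaussian inputs, and the idea of clipping the learned policy. Training one predictor per time step on the distribution induced by its predecessors is the forward training method of \citet{ross}. \citet{frandsen}, \citet{dean} and \citet{song} study other models with rich observations and continuous latent states.

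\citet{tian1,tian2} use multi-step costs as the supervision for learning state representations. Their observations are linear, and they go on to identify a latent model. Our gradient and Hessian estimates are the standard ones based on the identity of \citet{stein}; see \citet{williams} and \citet{nesterov} for gradients, and \citet{bala} and \citet{lattimore} for Hessians. In linear control, estimates of this kind have been used to optimize the parameters of a linear policy \citep{fazel,malik,suggala}. Certainty equivalence and the completion of squares in Appendix \ref{app:control} are classical \citep{bertsekas}, as is the least-squares analysis in Appendix \ref{app:tools}. Our contribution is to use a Newton step in the space of inputs as a regression label, and to show that this suffices for the \richlqr.

\section{An Algorithm for LQR with Rich Observations}

Algorithm \ref{alg:main} has two phases. Phase I estimates the curvature of the cost, and Phase II fits one map from observations to actions for each time step. Throughout, $n\ge3$ is the sample size and
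\[
p:=\lceil\ln(nT/\delta)\rceil,\qquad r:=e\beta pTd,\qquad \bar b:=4\beta^3r,
\]
\[
\Hc:=\{Mf:\ f\in\Fc,\ M\in\R^{d_u\times d_x},\ \|M\|\le2\beta\}.
\]
Given $\hhat_0,\dots,\hhat_{T-1}\in\Hc$, the policy $\pihat$ follows their proposals until an energy budget $\bar b$ runs out:
\begin{equation}\label{eq:policy}
v_t=\hhat_t(y_t),\qquad u_t=v_t\,\I\{\|v_{0:t}\|^2\le\bar b\}\quad(0\le t<T),\qquad u_T=0.
\end{equation}
Its inputs always satisfy $\|u_{0:T}\|^2\le\bar b$, and those before time $t$ involve only $\hhat_0,\dots,\hhat_{t-1}$.

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Phase I.} Collect $nT$ trajectories with $u_{0:T-1}=\nu\sim\cN(0,I)$.
\State Let $\Hhat$ be the average of $\frac12\Cost\,(\nu\nu^\top-I)$ over these trajectories. Abort unless $\Hhat\succ0$.
\State \textbf{Phase II.}
\For{$t=0,\dots,T-1$}
\State Let $\Hhat_t$ be the bottom-right square submatrix of $\Hhat$ of size $(T-t)d_u$.
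\State Collect $n$ trajectories, following \eqref{eq:policy} before time $t$ and then playing $u_{t:T-1}=\nu\sim\cN(0,I)$.
\State Label each trajectory with $z=-\frac12\Cost\,[\Hhat_t^{-1}\nu]_1$.
\State Set $\hhat_t\in\arg\min_{h\in\Hc}\sum_{i=1}^n\|h(y_t^{(i)})-z^{(i)}\|^2$.
\EndFor
\State \textbf{Return} the policy $\pihat$ in \eqref{eq:policy}.
\end{algorithmic}
\end{algorithm}

\subsection{Predicting Actions from Costs: The Bayes Regression Function}

For $0\le t<T$, let $F_t(x,U)$ be the value of $\sum_{s=t}^{T-1}(\|u_s\|_{R_s}^2+\|x_{s+1}\|_Q^2)$ when $x_t=x$, $u_{t:T-1}=U$, and there is no noise. This is a quadratic form, so there are a symmetric $H_t\succ0$ and a matrix $G_t$ with
\[
F_t(x,U)=U^\top H_tU+2U^\top G_tx+F_t(x,0).
\]
Since $F_t(0,U)=F_0(0,(0,U))$, each $H_t$ is a bottom-right submatrix of $H:=H_0$. The first block of the minimizer of $F_t(x,\cdot)$ is $K_tx$, where
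\[
K_t:=-[H_t^{-1}G_t]_1.
\]

\begin{lemma}[Roll-out identities]\label{lem:stein}
Follow any policy with bounded inputs before time $t$, and then play an independent $u_{t:T-1}=\nu\sim\cN(0,I)$. Then
\[
\tfrac12\E[\Cost\,\nu\mid y_t]=G_tf_\star(y_t)\qquad\text{and}\qquad\tfrac12\E[\Cost\,(\nu\nu^\top-I)]=H_t.
\]
\end{lemma}
\begin{proof}
The states after time $t$ are linear in $(\nu,x_t,w_{t:T-1})$. Expanding the cost in $\nu$ gives
\[
\Cost=\nu^\top H_t\nu+2\nu^\top(G_tx_t+\zeta)+\chi,
\]
where $\zeta$ is linear in $w_{t:T-1}$, and $\nu$ is independent of $(x_t,y_t,\zeta,\chi)$. Odd moments of $\nu$ vanish, so $\E[\Cost\,\nu\mid y_t]=2\E[G_tx_t+\zeta\mid y_t]=2G_tf_\star(y_t)$. Likewise, only the quadratic term contributes to the second expectation, and $\E[(\nu^\top H_t\nu)\nu\nu^\top]=\operatorname{tr}(H_t)I+2H_t$.
\end{proof}

In particular, if $\Hhat$ were equal to $H$, the label would satisfy $\E[z\mid y_t]=K_tx_t$.

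\subsection{Phase I: Estimating the Curvature}

By Lemma \ref{lem:stein}, $\Hhat$ is an average of independent matrices with mean $H$. Let $\Delta:=\|\Hhat-H\|$.

\begin{theorem}[Guarantee for Phase I]\label{thm:one}
If $n\ge pd$, then $\Delta^2\lesssim T^2(pd)^3/n$ with probability at least $1-2\delta$.
\end{theorem}

\subsection{Phase II: Learning the Actions On-Policy}

Using $\Hhat$ in place of $H$ changes only the matrix that multiplies $f_\star$ in the Bayes regression function, so the regressions remain well specified. We measure the error of the proposals along a trajectory by
\[
\Err:=\sum_{t=0}^{T-1}\|\hhat_t(y_t)-K_tx_t\|^2.
\]

\begin{theorem}[Guarantee for Phase II]\label{thm:two}
Fix an outcome of Phase I with $\Delta\le1/(2\beta)$. Then the algorithm does not abort, and with probability at least $1-2\delta$,
\[
\frac1T\,\E_{\pihat}[\Err]\lesssim\frac{T^2d^3p^4(d^2+\ln|\Fc|)}{n}+pd\,\Delta^2.
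\]
\end{theorem}

Theorem \ref{thm:main} follows from these two guarantees and Theorem \ref{thm:regret}, which bounds the suboptimality of $\pihat$ in terms of $\E_{\pihat}[\Err]$.

\section{Extensions}

\paragraph{Relaxing the Gaussian assumption.} Lemma \ref{lem:stein} needs only the learner's own inputs to be Gaussian. Gaussianity of $\xi=(x_0,w_0,\dots,w_{T-1})$ is used only for the moment bound \eqref{eq:xi}. By the triangle inequality, that bound holds whenever each coordinate of $\xi$ satisfies $|\xi_i^2|_k\le k\Psi$ for all integers $k\ge1$. Theorem \ref{thm:main} therefore holds for independent, centered $x_0,w_0,w_1,\dots$ that are sub-Gaussian in this sense and have covariances as in Assumption \ref{a:bounds}. Removing Gaussianity was posed as an open problem by \citet[Section 4]{mhammedi}.

\paragraph{Relaxing the stability assumption.} Stability is used only to bound $\sum_{k=0}^T\|A^k\|$. If $\Gamma$ is any known bound on this sum, the proof goes through with $\beta=3\Psi^3\Gamma^2$, for any fixed gain $K_\infty$. The sample complexity thus stays polynomial in $T$ when $\|A^k\|$ grows polynomially, an extension anticipated by \citet[Section 3]{mhammedi}.

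\section{Discussion}

We have shown that the \richlqr{} reduces to one mean estimate and $T$ well-specified regressions. Two limitations deserve mention.
\begin{itemize}
\item \alg{} uses the observed costs throughout training, whereas \richid{} uses them only to estimate $Q$. Our learner also returns no decoder or model that could be reused for another cost. In both cases the learned policy needs only the observations.
\item The roll-outs are open loop, so our bound becomes exponential in $T$ when $A$ has an eigenvalue outside the closed unit disc. We have also made no attempt to optimize the powers of $d$ and $T$.
\end{itemize}

\appendix
\numberwithin{equation}{section}

\section*{Organization}

Appendix \ref{app:tools} collects probabilistic tools, and Appendix \ref{app:control} proves the facts we need about linear control. Appendix \ref{app:phases} analyzes the two phases, and Appendix \ref{app:main} deduces the main theorem. The only results quoted from the literature are Facts \ref{f:bern} and \ref{f:net}.

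\section{Learning Theory Tools}\label{app:tools}

\subsection{Concentration and Covering}

\begin{fact}[Bernstein's inequality]\label{f:bern}
Let $X_1,\dots,X_N$ be independent copies of $X$, where $\E|X|^k\le\frac{k!}{2}vc^{k-2}$ for all integers $k\ge2$. For each sign and each $\ell>0$, with probability at least $1-e^{-\ell}$,
\[
\pm\Big(\frac1N\sum_{i}X_i-\E X\Big)\le\sqrt{2v\ell/N}+c\ell/N
\]
\citep[Theorem 2.10]{blm}. The hypothesis holds if $|X|\le c$ and $\E X^2\le v$.
\end{fact}

\begin{fact}[Nets]\label{f:net}
The unit ball of any norm on $\R^m$ contains an $\epsilon$-net of size at most $(1+2/\epsilon)^m$ \citep[Lemma 5.7]{wainwright}. There is a set of at most $9^m$ unit vectors $a\in\R^m$ such that $\|S\|\le2\max_a|a^\top Sa|$ for every symmetric $S$ \citep[Lemmas 5.2 and 5.4]{vershynin}.
\end{fact}

We also use two elementary bounds. A centered Gaussian vector $g$ satisfies
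\begin{equation}\label{eq:gauss}
\big|\,\|g\|^2\big|_k\le k\,\E\|g\|^2\qquad\text{for all integers }k\ge1,
\end{equation}
by the triangle inequality over coordinates and $(2k-1)!!\le k^k$. Next, if $X\ge0$ and $s\ge e|X|_p$, then, as $p\ge2$,
\begin{equation}\label{eq:trunc}
\E\big[X^k\,\I\{X>s\}\big]\le s^{k-p}\,\E X^p\le s^ke^{-p}\le\frac{s^k\delta}{nT}\qquad\text{for }k=0,1,2.
\end{equation}

\subsection{Square Loss Regression}

\begin{lemma}\label{lem:reg}
Let $(y,z)$ be random with $\E[z\mid y]=h_\star(y)$ for some $h_\star\in\Hc$. Let $W=\|z\|+2\beta\max_{f\in\Fc}\|f(y)\|$ and $s\ge e|W|_p$. With probability at least $1-2\delta/T$, any least-squares fit $\hhat\in\Hc$ to $n$ independent samples satisfies
\[
\E\|\hhat(y)-h_\star(y)\|^2\lesssim s^2p\,(d^2+\ln|\Fc|)/n.
\]
\end{lemma}
\begin{proof}
For $h\in\Hc$, put $D(h)=\E\|h(y)-h_\star(y)\|^2$ and
\[
X_h=\big(\|h(y)-z\|^2-\|h_\star(y)-z\|^2\big)\,\I\{W\le s\}.
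\]
Since $\|h(y)-z\|\le W$ for all $h\in\Hc$, we have $|X_h|\le s^2$ and $|X_h-X_{h'}|\le2s\|h(y)-h'(y)\|$. Taking $h'=h_\star$ gives $\E X_h^2\le4s^2D(h)$. Without the indicator, $X_h$ would have mean $D(h)$, so \eqref{eq:trunc} gives $\E X_h\ge D(h)-s^2/n$.

A $(2\beta/n)$-net of the matrices $M$ yields a set $\Hc'\subset\Hc$ of size at most $|\Fc|(3n)^{d^2}$, such that each $h\in\Hc$ has a neighbor $h'\in\Hc'$ with $\|h(y)-h'(y)\|\le W/n$. Let $\ell=\ln(|\Hc'|T/\delta)$, so that $1\le\ell\lesssim p(d^2+\ln|\Fc|)$, and write $\E_n$ for the sample mean. By Fact \ref{f:bern} and a union bound, with probability at least $1-\delta/T$, all $h'\in\Hc'$ satisfy
\[
\E X_{h'}-\E_nX_{h'}\le\sqrt{8s^2D(h')\ell/n}+s^2\ell/n\le\tfrac12D(h')+5s^2\ell/n.
\]
By \eqref{eq:trunc}, with probability at least $1-\delta/T$, every sample has $W\le s$. In that case $\E_nX_{\hhat}\le0$, so the neighbor $h'$ of $\hhat$ has $\E_nX_{h'}\le2s^2/n$. On both events we get $D(h')\le16s^2\ell/n$, and $D(\hhat)\le2D(h')+2s^2/n^2$.
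\end{proof}

\section{Linear Control Theory}\label{app:control}

\subsection{Basic Bounds}

Let $\xi=(x_0,w_0,\dots,w_{T-1})$. The state sequence is the convolution of $(A^k)_{k\ge0}$ with the sequence $(x_0,Bu_0+w_0,Bu_1+w_1,\dots)$. Young's inequality gives $\|x_{0:T}\|\le\frac{\alpha}{1-\gamma}(\Psi\|u_{0:T-1}\|+\|\xi\|)$. Since $\Cost\le\Psi(\|u_{0:T-1}\|^2+\|x_{0:T}\|^2)$, every trajectory satisfies
\begin{equation}\label{eq:gain}
\max\{\Cost,\|x_{0:T}\|^2\}\le\beta\big(\|u_{0:T-1}\|^2+\|\xi\|^2\big).
\end{equation}
By \eqref{eq:gauss}, for all integers $k\ge1$,
\begin{equation}\label{eq:xi}
\big|\,\|\xi\|^2\big|_k\le k\Psi(T+1)d_x\le k\beta Td.
\end{equation}
The inputs satisfy $\|u_{0:T-1}\|^2\le\bar b+\|\nu\|^2$ on training trajectories, and $\|u_{0:T-1}\|^2\le\bar b$ under $\pihat$. In both cases, whatever the maps $\hhat_t$ are, \eqref{eq:gauss}, \eqref{eq:gain} and \eqref{eq:xi} give
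\begin{equation}\label{eq:mom}
|\Cost|_{2p}+\big|\,\|x_{0:T}\|^2\big|_{2p}\lesssim pTd.
\end{equation}

\subsection{Value Functions}

Define $P_T=0$, $\|x\|_{P_t}^2=\min_UF_t(x,U)$, and $\Lambda_t=R_t+B^\top(Q+P_{t+1})B$.

\begin{lemma}\label{lem:value}
For $0\le t<T$ we have $H_t\succeq\beta^{-1}I$, $\|H_t^{-1}G_t\|\le\beta$, and $0\preceq P_t,\Lambda_t\preceq\beta I$. For all $x$ and $u$,
\begin{equation}\label{eq:bellman}
\|u\|_{R_t}^2+\|Ax+Bu\|_{Q+P_{t+1}}^2=\|x\|_{P_t}^2+\|u-K_tx\|_{\Lambda_t}^2.
\end{equation}
\end{lemma}
\begin{proof}
We have $R_s\succeq\beta^{-1}I$ for all $s$. Together with the argument for \eqref{eq:gain}, started at time $t$, this gives
\[
\beta^{-1}\|U\|^2\le F_t(x,U)\le\beta(\|U\|^2+\|x\|^2).
\]
Taking $x=0$ shows $H_t\succeq\beta^{-1}I$. The minimizer $U=-H_t^{-1}G_tx$ satisfies $\beta^{-1}\|U\|^2\le\|x\|_{P_t}^2\le F_t(x,0)\le\beta\|x\|^2$, which bounds $H_t^{-1}G_t$ and $P_t$.

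The left side of \eqref{eq:bellman} is the minimum of $F_t(x,U)$ over all $U$ with first block $u$. As a function of $u$, it is therefore a quadratic with minimizer $K_tx$ and minimum $\|x\|_{P_t}^2$, and its quadratic part is $\|u\|_{\Lambda_t}^2$. This proves \eqref{eq:bellman}. Taking $x=0$ gives $\|u\|_{\Lambda_t}^2\le F_t(0,(u,0))\le\beta\|u\|^2$.
\end{proof}

\subsection{Regret Decomposition}

\begin{theorem}\label{thm:regret}
For any $\hhat_0,\dots,\hhat_{T-1}\in\Hc$, the policy \eqref{eq:policy} satisfies
\[
J_T(\pihat)-J_T(\pi_\infty)\lesssim\frac1T\,\E_{\pihat}[\Err]+\frac{pd}{n}.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: Passing to the episode cost.} Since $\pihat$ plays $u_T=0$, \eqref{eq:cost} gives $TJ_T(\pihat)\le\E_{\pihat}\Cost$. For $\pi_\infty$, the last input pays for the first. Indeed, $w_{T-1}$ is centered and independent of the past, and $\beta\ge\Psi^2$, so
\[
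\E_{\pi_\infty}\|u_T\|_R^2\ge\E\|K_\infty w_{T-1}\|^2\ge\Psi^{-1}\|K_\infty\|_{\mathrm F}^2\ge\beta^{-1}\E\|K_\infty x_0\|^2.
\]
Hence $TJ_T(\pi_\infty)\ge\E_{\pi_\infty}\Cost$, whether $\pi_\infty$ starts with $u_0=K_\infty x_0$ or with $u_0=0$. It suffices to treat these two cases: by Jensen's inequality, replacing $u_0=0$ with independent centered noise can only increase $J_T(\pi_\infty)$.

\textbf{Step 2: Completing the square.} Evaluate \eqref{eq:bellman} at $(x_t,u_t)$, take expectations, and use
\[
\E\|x_{t+1}\|_{Q+P_{t+1}}^2=\E\|Ax_t+Bu_t\|_{Q+P_{t+1}}^2+\E\|w_t\|_{Q+P_{t+1}}^2.
\]
The sum over $t$ telescopes. It shows that, for any policy $\pi$ with square-integrable inputs, $\E_\pi\Cost$ equals $\sum_{t<T}\E_\pi\|u_t-K_tx_t\|_{\Lambda_t}^2$ plus a constant that does not depend on $\pi$. With Step 1, this gives
\begin{equation}\label{eq:pd}
J_T(\pihat)-J_T(\pi_\infty)\le\frac\beta T\,\E_{\pihat}\sum_{t<T}\|u_t-K_tx_t\|^2.
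\end{equation}

\textbf{Step 3: The budget.} We claim that on every trajectory of $\pihat$,
\begin{equation}\label{eq:budget}
\sum_{t<T}\|u_t-K_tx_t\|^2\lesssim Z:=\Err+(\|\xi\|^2-r)_+.
\end{equation}
If the budget is never exceeded, the left side equals $\Err$. Otherwise, let $\tau$ be the first time with $\|v_{0:\tau}\|^2>\bar b$, and put $a_t=Ax_t+Bv_t$. Applying \eqref{eq:bellman} at $(x_t,v_t)$ gives
\[
\beta^{-1}\|v_t\|^2+\|a_t\|_{Q+P_{t+1}}^2\le\|x_t\|_{P_t}^2+\beta\|v_t-K_tx_t\|^2.
\]
For $t<\tau$ we have $x_{t+1}=a_t+w_t$. Since $P_{t+1}\preceq\beta I$ and $Q\succeq I$,
\[
\|x_{t+1}\|_{P_{t+1}}^2\le\|a_t\|_{P_{t+1}}^2+2\beta\|a_t\|\|w_t\|+\beta\|w_t\|^2\le\|a_t\|_{Q+P_{t+1}}^2+2\beta^2\|w_t\|^2.
\]
Adding the first inequality over $t\le\tau$ and the second over $t<\tau$ yields
\[
4\beta^2r=\beta^{-1}\bar b<\beta^{-1}\|v_{0:\tau}\|^2\le2\beta^2\big(\Err+\|\xi\|^2\big).
\]
Thus $r<Z$, and so $\bar b\le4\beta^3Z$ and $\|\xi\|^2\le2Z$. By \eqref{eq:gain} and $\|K_t\|\le\beta$, the left side of \eqref{eq:budget} is $\lesssim\bar b+\|\xi\|^2\lesssim Z$, which proves the claim.

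Finally, \eqref{eq:xi} and \eqref{eq:trunc} give $\E(\|\xi\|^2-r)_+\le r/(nT)\lesssim pd/n$. Substituting \eqref{eq:budget} into \eqref{eq:pd} completes the proof.
\end{proof}

\section{Proofs for Phases I and II}\label{app:phases}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $N=nT$ and $s=e|\Cost|_p$, so that $s\lesssim pTd$ by \eqref{eq:mom}. Put $Y=\frac12\Cost\,(\nu\nu^\top-I)\,\I\{\Cost\le s\}$. By \eqref{eq:trunc}, with probability at least $1-\delta$, all $N$ trajectories have $\Cost\le s$. In that case $\Hhat$ is the sample mean of $Y$.

Fix a unit vector $a$, and let $g=a^\top\nu\sim\cN(0,1)$. By Lemma \ref{lem:stein}, Cauchy--Schwarz and \eqref{eq:trunc},
\[
|a^\top(H-\E Y)a|=\tfrac12\big|\E[\Cost\,\I\{\Cost>s\}(g^2-1)]\big|\le s/\sqrt N.
\]
Also, $\E|a^\top Ya|^k\le(s/2)^k(1+\E g^{2k})\le k!\,s^k$, so Fact \ref{f:bern} applies to $a^\top Ya$ with $v=2s^2$ and $c=s$. Take $\ell=\ln(2\cdot9^{Td_u}/\delta)\lesssim pTd$, and apply a union bound over both signs and the unit vectors of Fact \ref{f:net}. With total probability at least $1-2\delta$,
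\[
\Delta\lesssim s\big(\sqrt{\ell/N}+\ell/N\big)\lesssim pTd\sqrt{pd/n},
\]
where the last step uses $n\ge pd$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $\Khat_t=-[\Hhat_t^{-1}G_t]_1$. We have $\|\Hhat_t-H_t\|\le\Delta\le1/(2\beta)$, so Lemma \ref{lem:value} gives $\Hhat_t\succeq(2\beta)^{-1}I$ and
\[
\|\Khat_t-K_t\|\le\|\Hhat_t^{-1}(\Hhat_t-H_t)H_t^{-1}G_t\|\le2\beta^2\Delta\le\beta.
\]
In particular, $\Hhat=\Hhat_0\succ0$ and $\Khat_tf_\star\in\Hc$.

Fix $t$ and condition on $\hhat_0,\dots,\hhat_{t-1}$. The $n$ pairs $(y_t,z)$ of round $t$ are independent and identically distributed, and $y_t$ has the same law as under the final policy $\pihat$. By Lemma \ref{lem:stein}, $\E[z\mid y_t]=\Khat_tf_\star(y_t)$, so Lemma \ref{lem:reg} applies.

To bound its variable $W$, note that $g=[\Hhat_t^{-1}\nu]_1$ is a centered Gaussian vector with $\E\|g\|^2\le4\beta^2d_u$. By Assumption \ref{a:growth}, $W\le\Cost\|g\|+2\beta L(1+\|x_t\|^2)$. Cauchy--Schwarz, \eqref{eq:gauss} and \eqref{eq:mom} then give $|W|_p\lesssim T(pd)^{3/2}$. By a union bound over $t$, with probability at least $1-2\delta$,
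\[
\E_{\pihat}\|\hhat_t(y_t)-\Khat_tx_t\|^2\lesssim T^2d^3p^4(d^2+\ln|\Fc|)/n\qquad\text{for all }t<T.
\]
Moreover, by \eqref{eq:mom},
\[
\sum_{t<T}\E_{\pihat}\|(\Khat_t-K_t)x_t\|^2\lesssim\Delta^2\,\E_{\pihat}\|x_{0:T}\|^2\lesssim pTd\,\Delta^2.
\]
The theorem follows from these two bounds and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.
\end{proof}

\section{Main Theorem and Proof}\label{app:main}

\begin{fulltheorem}
There is a constant $C_\star=\mathrm{poly}(\beta,L)$ with the following property. Suppose Assumptions \ref{a:dec}--\ref{a:bounds} hold, $\varepsilon\in(0,1]$, $\delta\in(0,1/e]$, and
\begin{equation}\label{eq:n}
n\ge n_0\,\lceil\ln(nT/\delta)\rceil^4,\qquad\text{where}\quad n_0:=C_\star\,\frac{T^2d^3(d^2+\ln|\Fc|)}{\varepsilon}.
\end{equation}
Then, with probability at least $1-4\delta$, Algorithm \ref{alg:main} returns a policy with $J_T(\pihat)-J_T(\pi_\infty)\le\varepsilon$. It uses at most $2nT$ trajectories of length $T$ and $T$ oracle calls.
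\end{fulltheorem}
\begin{proof}
Let $\eta=T^2d^3p^4(d^2+\ln|\Fc|)/n$. Condition \eqref{eq:n} says that $\eta\le\varepsilon/C_\star$, and it implies $n\ge\max\{3,pd\}$. By Theorem \ref{thm:one}, with probability at least $1-2\delta$ we have $pd\,\Delta^2\lesssim\eta$. For $C_\star$ large enough, this gives $\Delta\le1/(2\beta)$. By Theorem \ref{thm:two}, outside a further event of probability at most $2\delta$, we have $\frac1T\E_{\pihat}[\Err]\lesssim\eta$. Since $pd/n\le\eta$, Theorem \ref{thm:regret} yields
\[
J_T(\pihat)-J_T(\pi_\infty)\lesssim\eta\le\varepsilon/C_\star.
\]
The implied constants do not depend on $C_\star$, so a large enough $C_\star=\mathrm{poly}(\beta,L)$ gives the result.
\end{proof}

Condition \eqref{eq:n} holds for some $n=O(n_0\ln^4(n_0T/\delta))$, and this proves Theorem \ref{thm:main}.

\paragraph{Recovering the original bound.} To deduce \eqref{eq:old} from Theorem \ref{thm:main}, it remains to check that the factor $\lambda_{\mathcal M}^{-2}$ cannot be small. The parameter $\lambda_{\mathcal M}$ of \citet{mhammedi} is the least singular value of the matrix obtained by stacking the blocks
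\[
[A^{k-1}B\mid\cdots\mid B]^\top\Big(\sum_{i=0}^{k-1}A^i\Sigma_w(A^i)^\top\Big)^{-1}A^{k-1},\qquad k=1,\dots,\kappa.
\]
The $k$th block has norm at most $\frac{\alpha\Psi}{1-\gamma}\cdot\Psi\cdot\alpha\gamma^{k-1}$. Summing over $k$ gives $\lambda_{\mathcal M}\le\beta$. Hence $1\le\beta^2\lambda_{\mathcal M}^{-2}\kappa^5$, and the sample complexity in Theorem \ref{thm:main} is at most \eqref{eq:old}.

\end{document}
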